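# An Elementary Proof of the Beta Correction for Random Invariance Tests of Autocorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biswas and Kashlak (2026) test for autocorrelation by passing a sub-Gaussian p-value through an incomplete beta function. Their main theorem says that this correction is valid up to $O(n^{-1/2})$ for noise with a finite third moment. Its proof rests on a Berry–Esseen theorem for dependent sequences. We give a short, self-contained proof that uses no Berry–Esseen theorem. The beta bound dominates the chi-squared tail even after the threshold is lowered by a fixed amount. One fixed smooth cutoff therefore suffices, and a single Taylor expansion gives the rate. The remainder is uniform over all levels and all lags up to $n/2$. We also obtain the underlying sub-Gaussian bounds in a few lines, with better constants.

## 1 Introduction

A sample autocorrelation is a quadratic form evaluated at a unit vector, so its significance can be judged by rotating that vector at random. Simulating rotations is expensive. Biswas and Kashlak (2026) replace the simulation by a sub-Gaussian tail bound, their Theorem 3.1. They then recalibrate this bound with an incomplete beta function, following Kashlak et al. (2022) and Kashlak and Yuan (2022). Their main result, Theorem 3.6, justifies the recalibration up to an error of order $n^{-1/2}$.

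The only proof of that theorem known to us is the original one. It computes a variance on the sphere with a formula of Wiens (1992), applies the Berry–Esseen theorem of Tikhomirov (1981) to the sum of lagged products, and compares the chi-squared tail with a beta integral. The difficulty lies in Tikhomirov's theorem. One could quote the bounds for local dependence of Chen and Shao (2004) or Janisch (2026) instead. All such results must cope with the jump of an indicator function on the scale $n^{-1/2}$, by Fourier smoothing or by bounding the probability of short intervals. They also concern only the numerator of the autocorrelation. The original proof does not discuss the random denominator, whose relative fluctuations can be much larger than $n^{-1/2}$ when there is no fourth moment.

In this article, we show that the jump need not be dealt with at all. The beta bound has enough room to absorb a shift of the chi-squared threshold by an absolute constant; see Lemma 3.3. Half of this shift pays for the denominator. The other half pays for replacing the indicator by a smooth function whose width does not shrink with $n$. What remains is normal approximation for a smooth function, which we prove directly. The whole argument uses only calculus, conditioning and elementary moment inequalities.

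**Remark 1.1 (Sources of the ideas).** The change of variables between the beta and chi-squared integrals is the one used by Biswas and Kashlak (2026). Lemma 3.4 is an instance of the method of Stein (1972) in its easy form for smooth test functions; compare Barbour et al. (1989). Passing from Wasserstein-type estimates to tail bounds by moving the threshold is also a known device (Austern and Mackey, 2022; Fang and Koike, 2022). The proof of Theorem 3.1 for rotations imitates the volume bound for spherical caps in Ball (1997). Its exponent is the large deviation rate of the Yule–Walker estimator for Gaussian white noise (Bercu et al., 1997). Our contribution is the fixed shift of Lemma 3.3 and its use in place of a Berry–Esseen theorem.

## 2 Autocorrelation Statistics

Let $n\ge3$ and $1\le h<n$, and put $N=n-h$. Let $A$ be the $n\times n$ shift matrix, with ones directly above the diagonal and zeros elsewhere. The lag $h$ autocorrelation of a nonzero $x\in\mathbb R^n$ is
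$$
T_h(x)=\frac{x^{\mathrm T}A^hx}{\|x\|^2}=\frac{\sum_{i=1}^{N}x_ix_{i+h}}{\sum_{i=1}^n x_i^2},
$$
and we set $T_h(0)=0$. Since $\|A^hx\|\le\|x\|$, we have $|T_h|\le1$. In the notation of Biswas and Kashlak (2026), $T_h(MX)=\hat T_{h,X}(M)$.

Under the null hypothesis, the observed series is the noise $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, as in the original proof. Because $T_h$ is scale invariant, we may take the noise to have unit variance. We assume that
$$
\varepsilon_1,\dots,\varepsilon_n\text{ are independent},\qquad
\mathrm E\varepsilon_i=0,\qquad \mathrm E\varepsilon_i^2=1,\qquad \mathrm E|\varepsilon_i|^3\le\gamma. \tag{2.1}
$$
Necessarily $\gamma\ge1$. The variables need not be identically distributed. We write
$$
W=\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_i\varepsilon_{i+h},\qquad V=\sum_{i=1}^n\varepsilon_i^2,
$$
so that $T_h(\varepsilon)=\sqrt N\,W/V$ when $V>0$. Throughout, $Z$ is a standard normal variable, and $C$ is an absolute constant that may change from line to line.

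## 3 Bounds for Random Invariance Tests

### 3.1 Sub-Gaussian Bound

The uncorrected p-value comes from the following bound. It explains the form of the main theorem but is not used in its proof.

**Theorem 3.1.** *Let $x$ be a unit vector and $0<t\le1$. If $M$ is Haar distributed on $SO(n)$, then*
$$
\mathbb P(T_h(Mx)\ge t)\le(1-t^2)^{n/2}\le e^{-nt^2/2}.
$$
*If $M$ is a uniform diagonal sign matrix, or if $M$ is a uniform permutation matrix and $\sum_ix_i=0$, then*
$$
\mathbb P(T_h(Mx)\ge t)\le(1+t)^{-1}\le e^{-t^2/2}.
$$

These probabilities vanish for $t>1$. The result therefore contains Theorem 3.1 of Biswas and Kashlak (2026), where the three exponents are $(n-2)t^2/64$, $t^2/64$ and $t^2/16$. They too centre the data for permutations, and a constant vector shows that some such condition is needed.

### 3.2 Beta Correction

Let $I(u;a,b)$ denote the regularized incomplete beta function, and define
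$$
pv_\vee=\exp\left\{-\frac{(n-2)T_h(\varepsilon)^2}{64}\right\},\qquad
a=\frac{32n(n+2)}{(n-h)(n-2)},\qquad
C_0=\frac{\sqrt a\,\Gamma(a)}{\Gamma(a+1/2)}.
$$
The main theorem is Theorem 3.6 of Biswas and Kashlak (2026), with their standing assumption $h\ll n$ relaxed to $h\le n/2$ and with a uniform remainder.

**Theorem 3.2.** *Assume (2.1) and $1\le h\le n/2$. For every $u\in[0,1]$,*
$$
\mathbb P(pv_\vee\le u)\le C_0\,I\!\left(u;a,\tfrac12\right)+\frac{C\gamma^3}{\sqrt n}. \tag{3.1}
$$

Two lemmas lead to this theorem. The first measures the room in the beta bound.

**Lemma 3.3.** *There is an absolute constant $\delta>0$ such that, for all $0<a\le128$ and $y\ge0$,*
$$
\mathbb P(Z^2\ge y-2\delta)\le C_0\,I\!\left(e^{-y/(2a)};a,\tfrac12\right).
$$

The original proof uses this inequality with $\delta=0$. Having $\delta>0$ lets us work with translates of one smooth function of $w^2$. Their derivatives in $w$ grow at most linearly, which is the case covered by the second lemma.

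**Lemma 3.4.** *Assume (2.1). If $\psi:\mathbb R\to[0,1]$ is continuously differentiable and $|\psi'(w)|\le L|w|$ for all $w$, then*
$$
|\mathrm E\psi(W)-\mathrm E\psi(Z)|\le \frac{C(1+L)\gamma^3}{\sqrt N}.
$$

The lemmas and the theorem are proved in Appendix A.2.

For Gaussian noise, $\varepsilon/\|\varepsilon\|$ is uniform on the sphere. Thus Theorem 3.2 also covers any rotation invariant data vector that is almost surely nonzero. In particular, for a fixed unit vector $x$, a Haar rotation $M$ and $t>0$,
$$
\mathbb P(|T_h(Mx)|\ge t)\le C_0\,I\!\left(e^{-(n-2)t^2/64};a,\tfrac12\right)+\frac C{\sqrt n}.
$$

**Remark 3.5 (The null hypothesis).** The null cannot be weakened to zero autocovariance at lag $h$ alone. Take $X_i=\varepsilon_i+\varepsilon_{i-1}$ with Gaussian noise, and $h=2$. By Bartlett's formula (Brockwell and Davis, 2009, Section 7.2), $\sqrt n\,T_2(X)$ is asymptotically normal with mean zero and variance $3/2$. At $u=e^{-y/(2a)}$, the left side of (3.1) would tend to $\mathbb P(Z^2\ge2y/3)$. By (A.1) below, the limit of the right side is $O(e^{-y/2})$, which is smaller for large $y$.

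## 4 Summary of Results

The beta correction holds with remainder $C\gamma^3n^{-1/2}$ for the autocorrelation itself, random denominator included, uniformly in the level and in $h\le n/2$. Its proof needs no Berry–Esseen theorem and no moment formulae on the sphere. The sub-Gaussian bounds need no concentration theory on groups.

The argument is short because it proves only the upper bound that the theorem asserts. It does not give a two-sided approximation of the null distribution. The constant $C$ that it produces is large, and we have not tried to optimize it.

## Appendix A Proofs

### A.1 Proofs from Section 3.1

**Proof of Theorem 3.1.** For a Haar rotation, $Mx$ is uniform on the sphere. The probability in question is therefore $\mathrm{vol}(S)/\mathrm{vol}(B)$, where $B$ is the unit ball and $S=\{v\in B:v^{\mathrm T}A^hv\ge t\|v\|^2\}$. For $v\in S$,
$$
\|v-tA^hv\|^2\le(1-2t^2+t^2)\|v\|^2\le1-t^2.
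$$
The map $v\mapsto v-tA^hv$ is triangular with unit diagonal, so it preserves volume. Hence $\mathrm{vol}(S)\le(1-t^2)^{n/2}\mathrm{vol}(B)$.

For $i\ne j$, the mean of $(Mx)_i(Mx)_j$ is $0$ under random signs. It is $-1/(n(n-1))$ under random permutations of a centred unit vector. In both cases $1+T_h(Mx)$ is nonnegative with mean at most one, and Markov's inequality gives the bound $(1+t)^{-1}$. Finally, $\log(1+t)\ge t/2\ge t^2/2$ on $[0,1]$. ∎

### A.2 Proofs from Section 3.2

**Proof of Lemma 3.3.** Let $q(s)=(2\pi s)^{-1/2}e^{-s/2}$ be the density of $Z^2$. The function
$$
\omega(s)=\left(\frac{s}{1-e^{-s}}\right)^{1/2}=\left(\int_0^1e^{-sv}\,dv\right)^{-1/2}
$$
is increasing and exceeds one for $s>0$. Substituting $v=e^{-s/(2a)}$ and then using $2a\le256$ gives
$$
\begin{aligned}
C_0\,I\!\left(e^{-y/(2a)};a,\tfrac12\right)
&=\sqrt{\frac a\pi}\int_0^{e^{-y/(2a)}}\frac{v^{a-1}}{\sqrt{1-v}}\,dv
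=\int_y^\infty\omega\!\left(\frac s{2a}\right)q(s)\,ds\\
&\ge\int_y^\infty\omega\!\left(\frac s{256}\right)q(s)\,ds=:G(y).
\end{aligned} \tag{A.1}
$$
The function $G$ is continuous and decreases from $G(0)>1$ to zero. Define $\delta>0$ by $G(2\delta)=1$.

For $y\le2\delta$ we have $G(y)\ge1$, and the claim follows. For $y>2\delta$, consider the increasing function
$$
r(s)=\omega\!\left(\frac{s+2\delta}{256}\right)\frac{q(s+2\delta)}{q(s)}
=\omega\!\left(\frac{s+2\delta}{256}\right)e^{-\delta}\sqrt{\frac s{s+2\delta}}.
$$
Conditioning on an upper tail cannot lower the mean of an increasing function, so
$$
\frac{G(y)}{\mathbb P(Z^2\ge y-2\delta)}
=\mathrm E[r(Z^2)\mid Z^2\ge y-2\delta]\ge\mathrm E\,r(Z^2)=G(2\delta)=1.\qquad∎
$$

**Proof of Lemma 3.4.** Put $\bar\psi=\psi-\mathrm E\psi(Z)$, so that $|\bar\psi|\le1$, and let
$$
f(w)=e^{w^2/2}\int_{-\infty}^w\bar\psi(s)e^{-s^2/2}\,ds=-e^{w^2/2}\int_w^\infty\bar\psi(s)e^{-s^2/2}\,ds.
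$$
Then $f'=wf+\bar\psi$ and $f''=f+wf'+\psi'$. Using the first integral for $w\le0$ and the second for $w\ge0$,
$$
|f(w)|\le\int_0^\infty e^{-|w|s-s^2/2}\,ds\le\min(2,1/|w|).
$$
Hence $|f'|\le2$ and $|f''(w)|\le(2+L)(1+|w|)$. With $K=2(2+L)$, it follows that
$$
|f'(w+d)-f'(w)|\le K(1+|w|)|d|\qquad\text{for all }w,d. \tag{A.2}
$$
Here the bound on $f''$ covers $|d|\le1$, and the bound on $f'$ covers $|d|>1$. Writing $\xi_i=\varepsilon_i\varepsilon_{i+h}/\sqrt N$, the equation for $f$ gives
$$
\mathrm E\psi(W)-\mathrm E\psi(Z)=\sum_{i=1}^N\Delta_i,\qquad
\Delta_i=\mathrm E\left[N^{-1}f'(W)-\xi_if(W)\right].
$$

Fix $i$, and set $\varepsilon_j=0$ for $j\notin\{1,\dots,n\}$. Split $W=U+D$, where
$$
D=N^{-1/2}(\varepsilon_{i-h}\varepsilon_i+\varepsilon_i\varepsilon_{i+h}+\varepsilon_{i+h}\varepsilon_{i+2h})
$$
collects the terms containing $\varepsilon_i$ or $\varepsilon_{i+h}$. Given all the noise variables except these two, $U$ is fixed, $\xi_i$ has mean $0$, and $\xi_iD$ has mean $1/N$. Therefore
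$$
\Delta_i=N^{-1}\mathrm E[f'(U+D)-f'(U)]-\mathrm E\big[\xi_i\{f(U+D)-f(U)-Df'(U)\}\big],
$$
and (A.2) yields
$$
|\Delta_i|\le K\,\mathrm E\big[(1+|U|)(N^{-1}|D|+|\xi_i|D^2)\big].
$$
Let $p=(1+|\varepsilon_i|)(1+|\varepsilon_{i+h}|)$ and $m=\max(1,|\varepsilon_{i-h}|,|\varepsilon_{i+2h}|)$. Then $|\xi_i|\le p/\sqrt N$ and $|D|\le mp/\sqrt N$, and $p$ is independent of $(U,m)$. Thus
$$
|\Delta_i|\le2KN^{-3/2}\;\mathrm E[p^3]\;\mathrm E[(1+|U|)m^2]. \tag{A.3}
$$

We have $\mathrm E[p^3]\le(8\gamma)^2$. A product of two distinct terms of $U$ contains at least two noise variables to the first power. The terms of $U$ are therefore orthogonal, and they remain so given any single $\varepsilon_j$. It follows that $\mathrm EU^2\le1$ and $\mathrm E[U^2\mid\varepsilon_j]\le1+\varepsilon_j^2$, whence
$$
\mathrm E(1+|U|)\le2,\qquad
\mathrm E[(1+|U|)\varepsilon_j^2]\le\mathrm E[(2+|\varepsilon_j|)\varepsilon_j^2]\le3\gamma.
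$$
Since $m^2\le1+\varepsilon_{i-h}^2+\varepsilon_{i+2h}^2$, the last factor in (A.3) is at most $8\gamma$. Summing (A.3) over $i$ proves the lemma. ∎

**Proof of Theorem 3.2.** The case $u=0$ is trivial, so let $u>0$. Take $\delta$ from Lemma 3.3, and put
$$
\rho_n=\frac{(n-n^{5/6})^2}{n(n+2)}=1-O(n^{-1/6}).
$$
We may assume that $n\ge6$, that $(1-\rho_n)\log n\le\delta$, and that $n^{1/6}\ge2\gamma$. Otherwise $\gamma^3/\sqrt n$ is bounded below by a positive absolute constant, and (3.1) holds for large $C$. Since $n\ge6$ and $h\le n/2$, we have $a\le128$.

We first bound the denominator from below. The inequality $e^{-s}\le1-s+s^{3/2}$ for $s\ge0$ gives $\mathrm Ee^{\lambda(1-\varepsilon_i^2)}\le e^{\gamma\lambda^{3/2}}$ for $\lambda>0$. With $\lambda=n^{-2/3}$, independence gives $\mathrm Ee^{\lambda(n-V)}\le e^\gamma$. By Markov's inequality,
$$
\mathbb P(V\le n-n^{5/6})\le e^{\gamma-n^{1/6}}\le e^{-n^{1/6}/2}\le Cn^{-1/2}. \tag{A.4}
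$$

Now let $y=-2a\log u$ and $z=\min(y,\log n)$. When $V>0$, the inequality $pv_\vee\le u$ is equivalent to $n(n+2)W^2/V^2\ge y$. Outside the event in (A.4), it therefore implies
$$
W^2\ge\rho_ny\ge\rho_nz\ge z-\delta.
$$

Fix once and for all a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2\delta]$ and $1$ on $[-\delta,\infty)$. Lemma 3.4 applies to $\psi(w)=\theta(w^2-z)$ with the absolute constant $L=2\sup|\theta'|$. Since $N\ge n/2$, we obtain
$$
\mathbb P(pv_\vee\le u)\le\mathrm E\psi(W)+Cn^{-1/2}\le\mathbb P(Z^2\ge z-2\delta)+C\gamma^3n^{-1/2}.
$$
If $z=y$, the last probability is at most $C_0I(u;a,1/2)$ by Lemma 3.3. If $z=\log n$, it is at most $2e^{\delta}n^{-1/2}$, by the Gaussian tail bound $\mathbb P(Z^2\ge s)\le2e^{-s/2}$. In either case (3.1) follows. ∎

## References

Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

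Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1–58.

Barbour, A. D., Karoński, M. and Ruciński, A. (1989). A central limit theorem for decomposable random variables with applications to random graphs. *Journal of Combinatorial Theory, Series B*, 47, 125–145.

Bercu, B., Gamboa, F. and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Processes and their Applications*, 71, 75–90.

Biswas, A. and Kashlak, A. B. (2026). Random invariance testing on quadratic form statistics with application to autocorrelation. arXiv:2608.25918.

Brockwell, P. J. and Davis, R. A. (2009). *Time Series: Theory and Methods*. Springer.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *The Annals of Probability*, 32, 1985–2028.

Fang, X. and Koike, Y. (2022). From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307.

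Janisch, M. (2026). A truncated-moment Berry–Esseen bound for dependency graphs. arXiv:2611.36519.

Kashlak, A. B., Myroshnychenko, S. and Spektor, S. (2022). Analytic permutation testing for functional data ANOVA. *Journal of Computational and Graphical Statistics*. Preprint version: arXiv:2001.01130.

Kashlak, A. B. and Yuan, W. (2022). Computation-free nonparametric testing for local spatial association with application to the US and Canadian electorate. *Spatial Statistics*, 48, 100617.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 2, 583–602.

Tikhomirov, A. N. (1981). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications*, 25, 790–809.

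Wiens, D. P. (1992). On moments of quadratic forms in non-spherically distributed variables. *Statistics*, 23, 265–270.
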